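# The fit–balance plot in normal clustering: limit shape, false knees, and robustness

Claude

*Autonomous unpublished manuscript*

**Abstract** Gallegos and Ritter select a clustering by plotting the fit of locally optimal solutions against their scale imbalance and taking the knee of the convex hull. We determine the relevant side of this hull for large samples in fixed dimension $d$. We treat the mixture likelihood on a normal mixture and the determinant criterion on well-separated normal classes. If surplus clusters are admitted and nothing is trimmed, the hull equals $\ln n$ times an explicit polygon, up to $O(\ln\ln n)$. The polygon does not depend on the population parameters. Besides the genuine knee it has $\lceil d/2\rceil$ false ones, and its steepest edge has slope $\frac12\lfloor (d+1)^2/4\rfloor$ per surplus cluster. Steeper supporting lines yield a selection rule which, combined with BIC over a bounded range, finds the number of clusters. We finally compute the critical slope at which the trimmed rule withstands $m$ arbitrary replacements, provided that a small fraction of the data is trimmed. This value is exact for the penalized criterion and exact up to an additive constant for selection among local optima.

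**AMS subject classifications** Primary 62H30, secondary 62F35, 60D05

**Key words and phrases** statistical clustering; HDBT ratio; spurious clusters; limit shape; minimal penalty; trimming.

## 1 Introduction

### 1.1 Background

The heteroscedastic normal clustering criteria are unbounded, Day [5]. Many of their local optima owe their fit to a few observations that happen to lie near an affine subspace. Hathaway [11] excluded degenerate solutions by the HDBT constraints $V_j\succeq cV_l$ on the covariance matrices, but the constant $c$ is unknown.

Gallegos and Ritter [7] proposed to do without it. They generate many unconstrained solutions and compute for each its *HDBT ratio*, the largest $c$ for which it satisfies the constraints. They then plot the criterion against the logarithm of this ratio and select the knee of the convex hull. The number of clusters is chosen by BIC among the solutions so selected; see also Ritter [14]. The procedure is affine equivariant, but it is offered as a heuristic. The theorems of [7] concern a different estimator, the global optimum for a fixed $c$.

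Three questions arise. What does the hull look like? Does a knee indicate a genuine solution? Is the selected solution robust?

We know of no earlier result on the shape of the hull. García-Escudero et al. [8] and Cerioli et al. [3] monitor constrained solutions over a range of constraints. A supporting line of the hull corresponds to a penalty, so the closest theorems concern penalized likelihood. Tanaka [15] proved consistency under a penalty on scale ratios for univariate mixtures. Chen and Tan [4] treat multivariate mixtures with a penalty that weights the logarithms of small determinants by at least $4(\ln n)^2$. Kéribin [12] justified BIC on compact parameter sets, and Gassiat and van Handel [9] obtained likelihood ratio bounds of order $\ln\ln n$ for location mixtures.

We use three known ideas. Weighted Markov inequalities for likelihood ratios are used as in Barron and Cover [2]. Charging a geometric object the logarithm of the number of its distinguishable positions is familiar from multiscale testing [6, 1]. Nearly degenerate random simplices have been studied in geometric probability, e.g. by Grimmett and Janson [10].

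### 1.2 Outline

Sect. 2 defines the two sampling models and the plot. In Sect. 3, we bound the likelihood of every normal mixture with a bounded number of components in terms of the shapes of these components, Theorem 3.2. The bound needs neither constraints nor an analysis of the singularities of the model.

Sect. 4 contains the main result, Theorem 4.4. Suppose that $k\ge1$ surplus clusters are admitted and nothing is trimmed. In units of $\ln n$, the hull converges to the polygon with vertices $(0,0)$ and
$$\Big(\frac{2(d+1)}{s^2},\ k\,\frac{(d+1)(d+1-s)}{s}\Big),\qquad 1\le s\le\lceil d/2\rceil .$$
The first coordinate is imbalance and the second is fit. The origin is the genuine knee. The $s$th vertex is produced by clusters of $d+1$ observations near a flat of codimension $s$. A knee is therefore no evidence of structure by itself. What identifies the genuine knee is the *slope* of the lines that support it. With a sufficiently large constant slope, the two-stage procedure of [7] finds the number of clusters, Corollary 4.6.

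Sect. 5 adds trimming and replacements. For $m\ge d$, each further replacement raises the critical slope by $d/2$, Theorem 5.2. Thus the trimming level determines a slope, and no constant $c$ is needed. Sect. 6 revisits an example of [7].

Throughout, the dimension and the bound on the number of clusters are fixed, and the regular populations are normal.

### 1.3 Notation

We put $p=d+1$, $s^*=\lceil d/2\rceil$, and
$$K=\max_s s(p-s)=s^*(p-s^*)=\lfloor p^2/4\rfloor .$$
For a positive-definite matrix $V$, let $\|x\|_V^2=x^{\rm T}V^{-1}x$ and $E(\mu,V,\rho)=\{x\mid \|x-\mu\|_V\le\rho\}$. The matrix $\widehat V$ arises from $V$ by replacing all eigenvalues above 1 with 1. Hence $V^{-1}\preceq\widehat V^{-1}\preceq V^{-1}+I$.

Write the eigenvalues of $\widehat V$ as $e^{-2a_l}$ with $a_1\ge\dots\ge a_d\ge a_{d+1}=0$, and let $b_s=a_s-a_{s+1}\ge0$. We measure the thinness, the smallness, and the complexity of $V$ by
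$$\alpha(V)=a_1=\sum_s b_s,\qquad \nu(V)=\sum_l a_l=\sum_s s\,b_s,$$
$$\chi(V)=\sum_l a_l+\sum_{j<l\le d}(a_j-a_l)=\sum_s s(p-s)\,b_s .$$
Note that $0\le\chi\le K\alpha$ and
$$p\nu-\chi=\sum_s s^2b_s=\sum_l(2l-1)a_l\ge\alpha .\tag{1}$$

"W.h.p." means with probability tending to 1 as $n\to\infty$, and $n$ is always taken large. From now on, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$, on the number of clusters, and on the fixed population parameters, but not on $n$.

## 2 Statistical model, criterion, and plot

A *component* is a weighted normal density $u=\pi\varphi_{\mu,V}$ with $\pi>0$. Let $\Theta_g$ be the set of tuples $\theta=(u_1,\dots,u_{g'})$ with $g'\le g$ and $\sum\pi_j=1$, and let $f_\theta=\sum u_j$. Allowing $g'<g$ corresponds to the empty clusters in [7].

The *imbalance* of $\theta$ is the negative logarithm of its HDBT ratio,
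$$t(\theta)=\min\{t\ge 0\mid V_j\succeq e^{-t}V_l\text{ for all }j,l\}.$$
Comparing least eigenvalues gives
$$\max_j\alpha(V_j)\le\min_j\alpha(V_j)+t(\theta)/2.\tag{2}$$

The observations $X_1,\dots,X_n$ are independent with density $f_0=f_{\theta_0}$. Here $\theta_0$ has $g_0$ components with fixed weights $\pi_j^0$ and covariance matrices $V_j^0$. We treat two cases simultaneously.

**(M)** *Mixture case.* The means $\mu^0_j$ are fixed and the pairs $(\mu_j^0,V_j^0)$ are distinct. We put $\bar f_\theta=f_\theta$.

**(P)** *Partition case.* The means may depend on $n$. They satisfy $\|\mu^0_j\|\le\ln n$ and $\|\mu^0_j-\mu^0_l\|/\sqrt{\ln n}\to\infty$ for $j\ne l$. We put $\bar f_\theta=\max_ju_j$.

If $r$ of the data points $x_1,\dots,x_n$ are retained, the criterion is
$$J(\theta)=\max_{\#R=r}\sum_{i\in R}\ln\bar f_\theta(x_i).$$
Until Sect. 5, we have $r=n$ and $x_i=X_i$.

In Case (M), a *solution* is a local maximum of $J$ among the parameters with the same number of components. In Case (P), it is a free minimum distance partition as in [7]. That is, $\theta$ consists of the proportions, means, and scatter matrices of an assignment that is optimal for $\theta$. Then $J(\theta)$ is the MAP criterion of [7].

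Local maxima of $J$ are solutions in Case (P), too. Indeed, the log-likelihood of an assignment that is optimal for $\theta$ is a lower bound of $J$ which touches it at $\theta$, and is therefore stationary there.

It is sometimes convenient to drop the normalization of the weights and to use
$$\widetilde J(\theta)=J(\theta)-r\Big(\sum\pi_j-1\Big).$$
For normalized $\theta$ and $S>0$, we have $\widetilde J(S\theta)=J(\theta)+r(\ln S-S+1)$. Hence $J$ and $\widetilde J$ have the same local maxima.

The *fit* of $\theta$ is $\ell(\theta)=J(\theta)-J_0$, where $J_0=\sum_{i\le n}\ln f_0(X_i)$ merely fixes the origin. The *plot* is the set of points $(t(\theta),\ell(\theta))$ for all solutions $\theta\in\Theta_g$. It differs from that of [7] only in the choice of axes.

Given a slope $\lambda\ge0$, a *$\lambda$-favorite* is a solution at which
$$J(\theta)-\lambda\,t(\theta)$$
is within 1 of its supremum over all solutions in $\Theta_g$. The tolerance avoids questions of attainment.

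W.h.p., each $X_i$ lies within $C\sqrt{\ln n}$ of the mean of its population. In both cases it follows that, w.h.p.,
$$\max_i\|X_i\|\le2\ln n\qquad\text{and}\qquad 0\le\sum_i\ln\frac{f_0}{\bar f_{\theta_0}}(X_i)\le1.\tag{3}$$

We first show that each component of a solution rests on at least $p$ observations.

### 2.1 Lemma

If $\pi\varphi_{\mu,V}$ is a component of a solution, then $E(\mu,V,\sqrt{5d})$ contains at least $p$ observations.

**Proof.** Call the component $u$. In Case (M), let $\tau_i=u(X_i)/f_\theta(X_i)$. In Case (P), let $\tau_i\in\{0,1\}$ indicate membership in its cluster. For all polynomials $Q$ of degree at most 2,
$$\sum_i\tau_iQ(X_i)=n\int Qu,\qquad\sum_i\tau_i(1-\tau_i)Q(X_i)^2\le n\int Q^2u.\tag{4}$$
In Case (M), this follows by differentiating $\widetilde J$ twice along $z\mapsto ue^{zQ}$ at $z=0$. In Case (P), it is plain.

By an affine map, assume $\mu=0$ and $V=I$. Put $N=n\pi$ and call $X_i$ *outer* if $\|X_i\|^2>5d$. By (4), the outer points have total weight at most $N/5$.

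Suppose that at most $d$ points are not outer. Then $N\le5d/4$. Taking $Q(x)=(v^{\rm T}x)^2$ with $v=X_i/\|X_i\|$ shows $\tau_i\|X_i\|^2\le N$. So $\tau_i\le1/4$ for every outer point.

Choose an affine function $A$ with $\int A^2\varphi_{0,I}=1$ that vanishes at all points that are not outer. Then $\sum\tau_iA(X_i)^2=N$. Summing the inequality in (4) over $Q(x)=A(x)x_l$, $1\le l\le d$, gives
$$\tfrac34\cdot5d\,N\le\sum_i\tau_i(1-\tau_i)A(X_i)^2\|X_i\|^2\le(d+2)N,$$
a contradiction. □

## 3 The fit gained by thin components

Lemma A.1 in the Appendix says that, up to logarithmic factors, $e^{\chi(V)}$ ellipsoids suffice to represent all positions and orientations of the shape $V$. This limits both the shapes that can occur and the fit that they can gain.

### 3.1 Lemma

W.h.p., the following holds for $N\in\{p,p+1\}$ and all $(\mu,V)$. If $E(\mu,V,\ln n)$ contains $N$ observations, then
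$$N\nu(V)-\chi(V)\le N\ln n+C\ln\ln n .$$

**Proof.** Let $\Lambda$ be the least number of the form $2^j\ln n$, $j\ge0$, with $\alpha(V)\le\Lambda$. Apply Lemma A.1 with $x_0$ one of the $N$ observations. By (3), all $N$ of them lie in $E(z,W,C\Lambda)$, where $(z,W)\in\mathcal E_\Lambda$ is the pair provided by that lemma.

For a fixed pair, this ellipsoid contains $N$ observations with probability at most $(n\Lambda^Ce^{-\nu(W)})^N$. Sum this bound over the pairs with
$$N\nu(W)-\chi(W)>N\ln n+C'\ln\Lambda .$$
If $C'$ is large, the sum is at most $1/\Lambda$. Summing over $\Lambda$ gives $2/\ln n$.

Hence, w.h.p., $N\nu(V)-\chi(V)\le N\ln n+C\ln\Lambda$. By (1), this forces $\Lambda\le C\ln n$. □

For a function $w>0$, put
$$L(w)=\sum_{i\le n}\ln\frac{w}{f_0}(X_i),\qquad h^2(w)=1-\int\sqrt{wf_0}.$$
If $w$ is a density, $h(w)$ is its Hellinger distance from $f_0$. For $r=n$, we have $\ell(\theta)\le L(f_\theta)$ in both cases.

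The next proof uses two published facts.

- The subgraphs of the densities $f_\theta$, $\theta\in\Theta_G$, form a VC class. They are a definable family in the real exponential field, which is o-minimal [17], and such families are VC classes [13].
- Suppose that the subgraphs of a class of functions have VC index at most $v$, and let $\Psi$ be an envelope. For every probability measure and $0<\varepsilon<1$, the class is covered by $C_v\varepsilon^{-2v}$ balls of radius $\varepsilon\|\Psi\|_2$ in $L^2$; see [16], Theorem 2.6.7.

### 3.2 Theorem (likelihood and shape)

Let $G$ be fixed. W.h.p., for all $\theta\in\Theta_G$ and all $0\le\varepsilon\le1$,
$$L(f_\theta)+\varepsilon nh^2(f_\theta)\le(1+\varepsilon)\sum_j\chi(V_j)+C\ln\big(\ln n+\max_j\alpha(V_j)\big).$$

**Proof.** Fix $\Lambda=2^j\ln n$ and consider the parameters with $\max\alpha(V_j)\le\Lambda$. It suffices to prove the bound with remainder $C\ln\Lambda$, on the event (3), outside an event of probability $C/\Lambda$.

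Let $\mathbb B$ be the ball of radius $2\Lambda$ about 0 and let $\delta=e^{-3\Lambda}$. Put $w_\theta=f_\theta+\delta$ on $\mathbb B$ and $w_\theta=f_0$ elsewhere. Then
$$\int w_\theta\le1+\tfrac1n,\qquad h^2(f_\theta)\le h^2(w_\theta)+\tfrac1n,\qquad L(f_\theta)\le L(w_\theta).$$
We may therefore work with $w=w_\theta$. It satisfies $nh^2(w)\ge-1$ and
$$\mathrm Ee^{L(w)}\le e,\qquad\mathrm Ee^{L(w)/2+nh^2(w)}\le1.\tag{5}$$

(α) *The functions $w_\theta$ can be divided into cells $\mathcal C$, with numbers $0\le\chi(\mathcal C)\le C\Lambda$, such that $\sum_{\mathcal C}e^{-\chi(\mathcal C)}\le\Lambda^C$ and $\chi(\mathcal C)\le\sum_j\chi(V_j)+C$ for each $\theta$ assigned to $\mathcal C$. Moreover:*

(i) *$\|\ln(w/w')\|_\infty\le\Lambda^{-2}$ for $w,w'\in\mathcal C$;*

(ii) *on $\mathbb B$, all $w\in\mathcal C$ are uniformly within $\delta^2$ of one linear space of bounded functions of dimension at most $\Lambda^C$;*

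(iii) *$\mathcal C$ has a subset of size at most $e^{C\Lambda}$ that is $1/n$-dense for the distance in (i).*

Call a component $u$ *void* if $u\le\delta^3$ on $\mathbb B$. Missing components also count as void. If $u$ is not void, choose $x_0$ in the set $D=\{x\in\mathbb B\mid u(x)>\delta^3\}$, and let $(z,W)$ be the pair given by Lemma A.1.

Since $u\le e^{d\Lambda}$, we have $\|x-\mu\|_V^2\le C\Lambda$ on $D$. Hence $D\subseteq E:=E(z,W,C\Lambda)$. On $E$ we have $\|x-\mu\|_V\le C\Lambda$, so that $|\ln u|\le C\Lambda^2$ there.

The polynomials of degree at most 2, with the supremum norm on $E$, form a normed space of fixed dimension. Split its ball of radius $C\Lambda^2$ into $\Lambda^C$ pieces of diameter at most $\Lambda^{-3}$. The *label* of $u$ consists of $(z,W)$ and the piece that contains $\ln u$. All void components receive one common label. A cell is defined by a $G$-tuple of labels, and $\chi(\mathcal C)$ is the sum of $\chi(W)$ over its nonvoid labels. The claims on $\chi(\mathcal C)$ follow from Lemma A.1.

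Components with the same label satisfy $|u-u'|\le2\Lambda^{-3}u'+\delta^3$ on $\mathbb B$. Since $w'\ge\delta$ there, (i) follows. Subdividing the pieces to diameter $e^{-2\Lambda}$ gives (iii) in the same way.

For (ii), fix one component $u'$ for each nonvoid label and write $u=u'e^Q$. Replacing $e^Q$ with its Taylor polynomial of degree $\lceil\Lambda\rceil$ in $Q$ causes an error of at most $e^{d\Lambda}\Lambda^{-3\Lambda}\le\delta^3$ on $E$. So the required space is spanned by the constants and the functions $1_Eu'P$, where $P$ is a polynomial of degree at most $2\lceil\Lambda\rceil$. This proves (α).

Let $\mathcal F$ be the union of the subsets in (iii). Its size is at most $e^{C\Lambda}$. Passing from $w_\theta$ to its approximation in $\mathcal F$ changes $L$ and $nh^2$ by at most 1, so it suffices to treat $\mathcal F$. Call $w\in\mathcal F$ *near* if $nh^2(w)<\Lambda^2$, and *remote* otherwise.

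(β) *Outside an event of probability $1/\Lambda$, all remote $w$ satisfy $L(w)+nh^2(w)\le0$.*

By (5), a given remote $w$ fails to do so with probability at most $e^{-\Lambda^2/2}$.

(γ) *The near members of a cell can be split into $\Lambda^C$ groups such that, within a group,*
$$\|\ln(w/w')\|_{L^2(f_0)}\le2\Lambda^{-2}n^{-1/2}\qquad\text{and}\qquad|nh^2(w)-nh^2(w')|\le1.$$

Fix a near member $w^\circ$ and put $\psi_w=w/w^\circ-1$. We use (i), the inequality $\min\{1,|\ln y|\}\le3|\sqrt y-1|$, and the bound $\int(\sqrt w-\sqrt{f_0})^2\le2h^2(w)+1/n$. Together they give $\|\psi_w\|_{L^2(f_0)}\le C\Lambda n^{-1/2}$ for all near members $w$ of the cell.

By (ii), these $\psi_w$ are uniformly within $\delta$ of a space of dimension at most $\Lambda^C$. Let $(e_l)$ be an orthonormal basis of this space in $L^2(f_0)$. By the Cauchy–Schwarz inequality,
$$\Psi:=\max_w|\psi_w|\le\delta+C\Lambda n^{-1/2}\Big(\sum_le_l^2\Big)^{1/2}\quad\text{a.e.}$$
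Hence $\|\Psi\|_{L^2(f_0)}\le\Lambda^Cn^{-1/2}$.

The function $\psi_w$ vanishes off $\mathbb B$. At each point of $\mathbb B$, it is a fixed increasing affine function of $f_\theta$. So the VC index of the class $\{\psi_w\}$ is bounded in terms of $d$ and $G$. The covering bound splits the class into $\Lambda^C$ sets of diameter at most $\Lambda^{-2}n^{-1/2}$.

By (i), $|\ln(w/w')|\le2|\psi_w-\psi_{w'}|$. Splitting further according to the integer part of $nh^2(w)$ proves (γ).

In each group, choose a *leader* $w^*$ that maximizes $\int f_0\ln(w/w^\circ)$.

(δ) *Outside an event of probability $1/\Lambda$, every near $w$ and its leader satisfy $L(w)\le L(w^*)+1$.*

The variable $Y=\Lambda^2\ln(w/w^*)(X_1)$ has $|Y|\le1$, $\mathrm EY\le0$, and $\mathrm EY^2\le4/n$. Hence $\mathrm Ee^Y\le1+4/n$. A given $w$ therefore fails with probability at most $e^{4-\Lambda^2}$, and (δ) follows.

Finally, apply Markov's inequality and (5) to the leaders, and sum using (α) and (γ). Outside an event of probability $1/\Lambda$, both $L(w^*)$ and $\frac12L(w^*)+nh^2(w^*)$ are at most $\chi(\mathcal C)+C\ln\Lambda$ for all leaders. Add these two inequalities with the weights $1-\varepsilon$ and $2\varepsilon$. The claim follows for near $w$ by (γ) and (δ), and for remote $w$ by (β). □

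## 4 Limit shape of the plot

Let $g\ge g_0$ and let $k=g-g_0$ be the number of surplus clusters. For $1\le s\le d$, put
$$x_s=\frac{2p}{s^2},\qquad y_s=\frac{p(p-s)}s .$$
We begin with a property of all solutions.

### 4.1 Lemma

W.h.p., every solution $\theta\in\Theta_g$ has the following properties.

(a) Each of its covariance matrices satisfies $\sum_ss^2b_s\le p\ln n+C\ln\ln n$.

(b) Either $\ell(\theta)\le-cn$, or $\theta$ has $g_0$ components with $cI\preceq V_j\preceq CI$. In the second case, the remaining *surplus* components satisfy $2\alpha(V_j)\le t(\theta)+C$ and, for $0\le\varepsilon\le1$,
$$\ell(\theta)+\varepsilon nh^2(f_\theta)\le(1+\varepsilon)\sum_{\rm surplus}\chi(V_j)+C\ln\ln n.\tag{6}$$

**Proof.** Part (a) follows from Lemmas 2.1 and 3.1 and from (1). It shows that all $\alpha(V_j)$ and $\chi(V_j)$ are $O(\ln n)$.

If $h^2(f_\theta)$ exceeds the constant $h_0$ of Lemma A.2(a), then Theorem 3.2 with $\varepsilon=1$ gives $\ell(\theta)\le-cn$. Otherwise, the claims follow from that lemma, from (2), and from Theorem 3.2. □

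Say that $V$ is of *type $s$* if $b_s=(p/s^2)\ln n+O(\ln\ln n)$ and all other $b_{s'}$ are $O(\ln\ln n)$. Then, up to $O(\ln\ln n)$,
$$2\alpha(V)=x_s\ln n,\qquad\nu(V)=\frac ps\ln n,\qquad\chi(V)=y_s\ln n.\tag{7}$$
Since $p/s>1$, Lemma 3.1 shows that, w.h.p.,
$$E(\mu,V,\ln n)\text{ contains at most }p\text{ observations whenever }V\text{ is of type }s.\tag{8}$$

### 4.2 Lemma

Let $1\le s\le d$ and $k\ge1$. W.h.p., there are $k$ disjoint sets of $p$ observations, all at bounded distance from $\mu_1^0$, whose scatter matrices are of type $s$.

**Proof.** In a flat of dimension $d-s$ through $\mu^0_1$, fix points $z_1,\dots,z_p$ of which any $p-s$ are affinely independent. If $s=d$, they coincide. Their positions relative to $\mu_1^0$ are taken independent of $n$. Let $D_l$ be a ball of small fixed radius about $z_l$, and put $\sigma=(n^{-p}\ln n)^{1/s^2}$.

Call a tuple in $D_1\times\dots\times D_p$ *flat* if all its points lie within $\sigma$ of some flat of dimension $d-s$. Any $p-s$ points of a tuple are affinely independent, uniformly over the product of the balls. So each point of a flat tuple lies within $C\sigma$ of the flat spanned by any $p-s$ of them. The part of such a tube inside $D_l$ has probability at most $C\sigma^s$.

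Conversely, if the first $p-s$ points are close enough to their centers, their flat meets the inner half of each of the other balls. A random tuple is therefore flat with probability at least $c\sigma^{s^2}$.

Split the sample into $kp$ blocks of nearly equal size and select $p$ of them. Let $N$ count the flat tuples whose $l$th point comes from the $l$th selected block. Then $\mathrm EN\ge c\ln n$. Sorting pairs of tuples by their number $j$ of common points gives
$$\operatorname{Var}N\le C\,\mathrm EN\sum_{j=1}^pn^{p-j}\sigma^{s\min\{s,\,p-j\}}\le C\,\mathrm EN,$$
because $n^{p-1}\sigma^{s^2}\to0$ and $n\sigma^s\to0$. Hence $N>0$ w.h.p. Using $k$ disjoint selections of blocks yields $k$ disjoint flat tuples.

The scatter matrix of a flat tuple has $a_1,\dots,a_s\ge\ln(1/\sigma)$. Each point of the tuple is at Mahalanobis distance $\sqrt d$ from its mean. So Lemma 3.1 and (1) give $\sum(2l-1)a_l\le p\ln n+C\ln\ln n$. These bounds force type $s$. □

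We next turn these tuples into solutions. Two devices are needed.

First, let $T$ be a finite, affinely spanning set with mean $\bar x_T$ and scatter matrix $S_T$. For a component $u$, put
$$F_T(u)=\sum_{x\in T}\ln u(x)-r\int u,\qquad\mathcal W_T=\{u\mid F_T(u)\ge\max F_T-1\}.$$
By normal estimation theory, $\mathcal W_T$ is compact. By affine equivariance, its members satisfy
$$c\le r\pi\le C,\qquad cS_T\preceq V\preceq CS_T,\qquad\|\mu-\bar x_T\|_{S_T}\le C,\tag{9}$$
with constants that depend only on $d$ and $\#T$.

Second, we use a *gluing principle*. Let each $F_l$ be continuous on a compact set and at least 1 below its maximum on the boundary. If a continuous function on the product of these sets differs from $\sum F_l$ by less than $1/2$, then it attains its maximum at an interior point.

### 4.3 Proposition

W.h.p., the following solutions exist.

(a) A solution $\theta^\circ$ with $g_0$ components, $t(\theta^\circ)\le C$, and $\ell(\theta^\circ)\ge-1$.

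(b) For $k\ge1$ and each $1\le s\le d$, a solution $\theta$ with $g$ components,
$$t(\theta)\le x_s\ln n+C\ln\ln n,\qquad\ell(\theta)\ge ky_s\ln n-C\ln\ln n .$$

**Proof.** (a) Let $B_0$ be a closed ball of small fixed radius about $\theta_0$ among the parameters with $g_0$ components. By Lemma A.2(b), $h^2\ge c$ on its boundary. Theorem 3.2 gives $\ell\le C\ln\ln n$ on $B_0$ and $\ell\le-cn$ on the boundary. By (3), $\ell(\theta_0)\ge-1$. So a maximizer $\theta^\circ$ of $J$ on $B_0$ is interior.

(b) Take sets $T_1,\dots,T_k$ from Lemma 4.2 and put
$$B=\{S\vartheta\mid\vartheta\in B_0,\ \tfrac12\le S\le2\}.$$
Consider $\theta=(\vartheta,v_1,\dots,v_k)$ in $B\times\mathcal W_{T_1}\times\dots\times\mathcal W_{T_k}$. By (9), the covariance matrix of $v_l$ is of type $s$.

We have $n^{-C}\le\bar f_\vartheta(X_i)\le C$ for all $i$. By (7) and (9), $v_l\ge n^{p/s-1-o(1)}$ on $T_l$. By (8), $v_l\le n^Ce^{-(\ln n)^2/2}$ at all other observations. Hence, uniformly,
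$$\widetilde J(\theta)=F_0(\vartheta)+\sum_lF_{T_l}(v_l)+o(1),$$
where $F_0(\vartheta)$ is $\widetilde J(\vartheta)$ without the logarithmic terms of the points in $\bigcup T_l$.

These terms are bounded. So $F_0(\theta_0)\ge J_0-C$, while the estimates in (a) give $F_0\le J_0-cn$ on the boundary of $B$. The gluing principle yields a local maximum of $\widetilde J$.

Its fit is as claimed because
$$\max F_{T_l}=p\big(\nu(S_{T_l})-\ln n\big)+O(1)=y_s\ln n+O(\ln\ln n).$$
All its covariance matrices lie between $n^{-x_s}(\ln n)^{-C}I$ and $CI$, which bounds its imbalance. □

Only the side of the hull that faces good fit and small imbalance matters. Let $\mathcal Q=[0,\infty[\,\times\,]-\infty,0]$. Let $\mathcal H_n$ be the closed convex hull of the plot plus $\mathcal Q$, and put
$$\mathcal P_k=\operatorname{conv}\{(0,0),(x_1,ky_1),\dots,(x_{s^*},ky_{s^*})\}+\mathcal Q .$$

The points $(x_s,y_s)$ lie on the strictly concave curve $y=p\sqrt{px/2}-p$, and $y_s/x_s=s(p-s)/2$. So all points listed are vertices of $\mathcal P_k$, and the points with $s>s^*$ contribute no further ones.

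From right to left, the edges have the slopes $k\kappa_0<k\kappa_1<\dots<k\kappa_{s^*}$, where
$$\kappa_0=0,\qquad\kappa_s=\frac{p\,s(s+1)}{2(2s+1)}\quad(1\le s<s^*),\qquad\kappa_{s^*}=\frac K2 .$$

### 4.4 Theorem (limit shape of the hull)

Let $r=n$ and $k=g-g_0\ge1$. In both Cases (M) and (P), w.h.p., the Hausdorff distance between $\mathcal H_n$ and $(\ln n)\,\mathcal P_k$ is at most $C\ln\ln n$.

**Proof.** Both sets are closed, convex, and stable under addition of $\mathcal Q$. It therefore suffices to compare their support functions in the directions $(-\lambda,1)$. Put $M(z)=\max\{0,\max_s(y_s-zx_s)\}$. We show, uniformly in $\lambda\ge0$,
$$\sup_{\theta\text{ solution}}\{\ell(\theta)-\lambda t(\theta)\}=kM(\lambda/k)\ln n+O\big((1+\lambda)\ln\ln n\big).\tag{10}$$

The lower bound is Proposition 4.3.

For the upper bound, we may disregard solutions with $\ell\le-cn$. Every other solution has at most $k$ surplus components. Put $z=\lambda/k$ and $\beta_{js}=s^2b_s(V_j)/p\ge0$. Lemma 4.1(b) with $\varepsilon=0$ gives
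$$\begin{aligned}\ell(\theta)-\lambda t(\theta)&\le\sum_{\rm surplus}\big(\chi(V_j)-2z\alpha(V_j)\big)+C(\lambda+\ln\ln n)\\&=\sum_{\rm surplus}\ \sum_s\beta_{js}(y_s-zx_s)+C(\lambda+\ln\ln n).\end{aligned}\tag{11}$$
By Lemma 4.1(a), $\sum_s\beta_{js}\le\ln n+C\ln\ln n$ for each $j$. This proves (10). □

### 4.5 Corollary (false knees and the genuine knee)

Let $r=n$ and fix $\lambda$. W.h.p., the following holds.

(a) Let $k\ge1$ and $k\kappa_{s-1}<\lambda<k\kappa_s$ for some $1\le s\le s^*$. Then every $\lambda$-favorite has exactly $k$ surplus components. Each is of type $s$ and has exactly $d+1$ observations in its ellipsoid $E(\mu,V,\ln n)$.

(b) Let $k\ge0$ and $\lambda>kK/2$. Then every $\lambda$-favorite satisfies
$$t(\theta)+|\ell(\theta)|+nh^2(f_\theta)\le C\ln\ln n .$$

**Proof.** (a) With $z=\lambda/k$, the number $y_s-zx_s$ is positive and strictly larger than $y_{s'}-zx_{s'}$ for all $s'\ne s$. Compare (10) with (11). There must be $k$ surplus components, each with $\beta_{js}=\ln n+O(\ln\ln n)$ and all other $\beta_{js'}=O(\ln\ln n)$. This is type $s$. The number of observations follows from Lemma 2.1 and (8).

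(b) Comparison with $\theta^\circ$ gives $\ell(\theta)\ge\lambda t(\theta)-C$, so (6) applies. Since $\chi\le K\alpha$,
$$\lambda t(\theta)-C+\varepsilon nh^2(f_\theta)\le\ell(\theta)+\varepsilon nh^2(f_\theta)\le(1+\varepsilon)\frac{kK}2\,t(\theta)+C\ln\ln n .$$
Choose $\varepsilon>0$ with $(1+\varepsilon)kK/2<\lambda$. □

Since $k\le g-1$, a safe slope can be chosen without knowing $g_0$.

### 4.6 Corollary (knee followed by BIC)

Let $r=n$ and fix $G\ge g_0$. For each $g\le G$, fix a slope $\lambda_g>(g-1)K/2$ and let $\theta_g$ be a $\lambda_g$-favorite in $\Theta_g$. Let $q(g)$ be the dimension of the model with $g$ components. W.h.p., $J(\theta_g)-\frac12q(g)\ln n$ is maximal exactly at $g=g_0$.

**Proof.** For $g<g_0$, Lemma 4.1(b), applied in $\Theta_G$, gives $\ell(\theta_g)\le-cn$. For $g\ge g_0$, Corollary 4.5(b) gives $|\ell(\theta_g)|\le C\ln\ln n$. □

## 5 Robustness

An *$m$-modification* of the sample replaces at most $m$ observations with arbitrary points. These points may depend on the whole sample. The criterion $J$ now refers to the modified data with $r$ points retained, while $J_0$ and $L$ still refer to the original sample.

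For $g\ge2$, put
$$K_m=\max_{1\le s\le d}s(m+p-s),\qquad\lambda^*(m)=\frac{K_m+(g-2)K}2 .$$
Thus $\lambda^*(0)=(g-1)K/2$, and $K_m=d(m+1)$ for $m\ge d$.

Besides $\lambda$-favorites we consider *penalized estimates*. These are the parameters at which $J-\lambda t$ is within 1 of its supremum over all of $\Theta_g$.

We first extend Theorem 3.2 to subsamples. We read $0\ln(en/0)$ as 0.

### 5.1 Lemma

W.h.p., the following holds for all $\theta\in\Theta_g$, all $0\le\varepsilon\le1$, and all index sets $R$ with $N=n-\#R\le n/2$:
$$\sum_{i\in R}\ln f_\theta(X_i)-J_0+\frac{\varepsilon n}{16}h^2(f_\theta)\le(1+\varepsilon)\sum_j\chi(V_j)+C\ln\big(\ln n+\max_j\alpha(V_j)\big)+CN\ln\frac{en}N .$$

**Proof.** Apply Theorem 3.2 with $G=g+g_0$ to $f=(1-N/n)f_\theta+(N/n)f_0$. Bounding $f$ below by its first summand on $R$ and by its second elsewhere gives
$$L(f)\ge\sum_{i\in R}\ln\frac{f_\theta}{f_0}(X_i)-N\ln\frac{en}N .$$
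Also $|\sqrt f-\sqrt{f_0}|\ge\frac14|\sqrt{f_\theta}-\sqrt{f_0}|$ pointwise, so $h^2(f)\ge h^2(f_\theta)/16$.

Finally, $\mathrm Ef_0(X_1)^{-1/2}=\int\sqrt{f_0}\le C$. Markov's inequality and $\binom nN\le(en/N)^N$ show that, w.h.p.,
$$-\sum_{i\notin R}\ln f_0(X_i)\le CN\ln\frac{en}N$$
for all $R$ simultaneously. □

### 5.2 Theorem (critical slope under replacements)

Let $g\ge\max\{2,g_0\}$ and put
$$\Delta=\ln\ln n+\lambda+(n-r)\ln\frac{en}{n-r}.$$

(a) Let $0<\eta\le1$. There are constants $C$ and $\varepsilon_0>0$, depending also on $\eta$, such that w.h.p. the following holds simultaneously for all $m\le n-r$, all $\lambda\ge\lambda^*(m)+\eta$ with $\Delta\le\varepsilon_0n$, and all $m$-modifications. Both $\lambda$-favorites and penalized estimates exist, and each of them satisfies
$$nh^2(f_\theta)+t(\theta)\le C\Delta .$$

(b) Let $r\ge m+gp$ and $\lambda<\lambda^*(m)$. Then every data set has an $m$-modification for which $J-\lambda t$ is unbounded above on $\Theta_g$.

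(c) Let $r\ge m+gp$, $m\ge d$, and $\lambda<d(m+1)/2$. Almost surely, there is a sequence of $m$-modifications along which the supremum of $J-\lambda t$ over the solutions tends to infinity. Along it, the least eigenvalue among the covariance matrices of any $\lambda$-favorite tends to zero.

The bound in (c) equals $\lambda^*(m)$ if $g=2$. In general, it is smaller by $(g-2)K/2$.

**Proof.** (a) Write $\bar\alpha=\max_j\alpha(V_j)$ and $\underline\alpha=\min_j\alpha(V_j)$. We take $\varepsilon_0\le1/32$ and proceed in three steps.

(α) *For all $\theta\in\Theta_g$,*
$$\ell(\theta)+cnh^2(f_\theta)\le\Big(\lambda-\frac\eta2\Big)t(\theta)+4\lambda\underline\alpha+C\Delta.\tag{12}$$

The retained replacements contribute at most $m\max_j\nu(V_j)$ to $J$. We have $\chi+m\nu\le K_m\alpha$ and $\chi\le K\alpha$. Whether or not the component with the largest $\nu$ attains $\underline\alpha$, it follows that
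$$\sum_j\chi(V_j)+m\max_j\nu(V_j)\le2\lambda^*(m)(\bar\alpha+\underline\alpha).$$

Apply Lemma 5.1 to the set $R$ of retained original observations, with $\varepsilon=\eta/(2gK)$. Here $N\le2(n-r)\le n/16$. The terms $\varepsilon\sum\chi(V_j)$ and $C\ln(\ln n+\bar\alpha)$ together are at most $\eta\bar\alpha+C\ln\ln n$. Now (2) gives (12).

(β) *There is a constant $\alpha_0$ such that $\ell(\theta)-\lambda t(\theta)\le-n$ whenever $\underline\alpha\ge\alpha_0$.*

The one-dimensional projections of $f_0$ have uniformly bounded densities, and slabs form a VC class. So there is a constant $\omega>0$ such that, w.h.p., no slab of half-width $\omega$ contains more than $n/(4g)$ of the $X_i$.

Consider a normal density whose least standard deviation is $\sigma\le e^{-\alpha_0}$. Outside a suitable slab of half-width $\omega$, it is at most $\sigma^{-d}e^{-\omega^2/(2\sigma^2)}$. This is at most $\sigma$ if $\alpha_0$ is large. Hence $f_\theta(X_i)\le e^{-\underline\alpha}$ for at least $3n/4$ indices.

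Remove $\lceil n/4\rceil$ such indices from $R$, bound their terms by $-\underline\alpha$ each, and repeat Step (α) with the smaller set. This gives
$$\ell(\theta)-\lambda t(\theta)\le Cn+(4\lambda-n/4)\underline\alpha\le Cn-n\underline\alpha/8 .$$
Enlarging $\alpha_0$ proves (β).

(γ) *If $\varepsilon_0$ is small, there is a solution $\theta^\circ$ with $\ell(\theta^\circ)-\lambda t(\theta^\circ)\ge-C\Delta$.*

Since $m\le n-r$, we may retain original observations only. By (3) and $f_0\le C$, this gives $\ell(\theta_0)\ge-C\Delta$. On the ball $B_0$ from Proposition 4.3, both $t$ and $\underline\alpha$ are bounded. So (12) gives $\ell\le C\Delta-cn$ on its boundary. For small $\varepsilon_0$, a maximizer $\theta^\circ$ of $J$ on $B_0$ is therefore interior. This proves (γ).

By (α) and (β), $J-\lambda t$ is bounded above on $\Theta_g$. Hence favorites and penalized estimates exist. By (γ), each of them has $\ell-\lambda t\ge-C\Delta>-n$ if $\varepsilon_0$ is small. So $\underline\alpha<\alpha_0$ by (β), and (12) proves the claim.

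(b) Let $s_1$ attain the maximum in $K_m$, and let $s_j=s^*$ for $2\le j<g$. Choose disjoint sets of $p-s_j$ unmodified points, and flats $A_j$ of dimension $d-s_j$ through them. Put all $m$ replacements on $A_1$.

For $j<g$, let the $j$th component be centered on $A_j$, with variance 1 along it and $e^{-z}$ across it. Let the last component be standard normal, and take equal weights. Then $t(\theta)=z$.

Retaining the chosen points and the replacements gives $J(\theta)\ge\lambda^*(m)z-O(1)$ as $z\to\infty$.

(c) Leave $X_1$ unmodified and put the replacements at $X_1+\zeta w_l$, where $0,w_1,\dots,w_m$ are in general position. Let $T$ consist of $X_1$ and the replacements.

Let $F'$ be the maximum of $F_{T'}$ over all sets $T'$ of $r-m-1$ further unmodified points. The sample is almost surely in general position. So $\mathcal W'=\{F'\ge\max F'-1\}$ is compact, and it does not depend on $\zeta$.

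Let $\zeta\to0$. By (9), the members of $\mathcal W_T$ tend uniformly to $\infty$ on $T$ and to 0 at all other data points. Hence
$$\widetilde J(u,v)=F'(u)+F_T(v)+r+o(1)$$
uniformly on $\mathcal W'\times\mathcal W_T$. The gluing principle yields a solution with two components,
$$J=d(m+1)\ln(1/\zeta)+O(1),\qquad t=2\ln(1/\zeta)+O(1).$$
So the supremum of $J-\lambda t$ tends to infinity. The last claim follows from $J\le rd\,\bar\alpha$. □

For $m=0$ and $r=n$, Parts (a) and (b) identify the minimal weight of the logarithmic HDBT ratio as a penalty. Below $(g-1)K/2$, the penalized criterion is unbounded. For any fixed weight above it, the squared Hellinger error is $O(n^{-1}\ln\ln n)$ w.h.p.

Part (a) and Lemma A.2(b) also show that the knee tolerates a positive fraction of outliers.

### 5.3 Corollary

Let $g=g_0\ge2$ and $\delta>0$. There is $\varepsilon>0$ with the following property. Discard $n-r\le\varepsilon n$ points and use the slope $\lambda=\lambda^*(n-r)+1$. Then, w.h.p., every $\lambda$-favorite of every $(n-r)$-modification lies within $\delta$ of $\theta_0$, up to relabelling.

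## 6 An illustration

The table lists the constants for one surplus cluster.

| $d$ | critical slope $K/2$ | false knees $(x_s,y_s)$ |
|---|---|---|
| 1 | 1/2 | (4, 2) |
| 2 | 1 | (6, 6) |
| 3 | 2 | (2, 4), (8, 12) |
| 4 | 3 | (5/2, 15/2), (10, 20) |
| 5 | 9/2 | (4/3, 6), (3, 12), (12, 30) |

Fig. 1 of [7] shows twenty points with $d=g=2$, where nine spurious partitions fit better than the genuine one. The genuine partition has negative criterion 65.96 and HDBT ratio $1/1.69$. The spurious ones have negative criteria of at least 60.95 and ratios of at most $1/2757$.

They thus gain at most 5.01 in fit for at least 7.39 in imbalance, a rate below 0.68. Every slope above the critical value 1 prefers the genuine partition to all nine. The sample is small, so this agreement only illustrates the asymptotic results.

## A Appendix

### A.1 Lemma

For $\Lambda\ge2$, there is a finite set $\mathcal E_\Lambda$ of pairs $(z,W)$ with $W\preceq I$, $\alpha(W)\le\Lambda$, and
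$$\sum_{(z,W)\in\mathcal E_\Lambda}e^{-\chi(W)}\le\Lambda^C,$$
which has the following property. Whenever $\|x_0\|\le2\Lambda$ and $\alpha(V)\le\Lambda$, some pair satisfies
$$cW\preceq\widehat V\preceq CW\qquad\text{and}\qquad\|x_0-z\|_W\le C .$$
In particular, $|\nu(V)-\nu(W)|+|\chi(V)-\chi(W)|\le C$.

**Proof.** Rounding the $a_l$ down to integers changes $\widehat V$ by a bounded factor and leaves at most $(\Lambda+1)^d$ shapes. Fix one of them and let $D=\operatorname{diag}(e^{-a_l})$.

Let $U$ be the set of rigid motions $x\mapsto e^Sx+Dy$, where $\|y\|\le1$ and $S$ is skew-symmetric with $|S_{jl}|\le c\,e^{-|a_j-a_l|}$. The exponential map is a diffeomorphism near 0. So $U$ has Haar measure at least $ce^{-\chi(D^2)}$.

Conjugation with $D$ turns such a motion into $x\mapsto e^{D^{-1}SD}x+y$. These affine maps and their inverses are uniformly bounded.

Choose a maximal family of motions $\gamma:x\mapsto Ox+z$, with $\|z\|\le2\Lambda$, whose translates $\gamma U$ are disjoint. By comparison of measures, it has at most $C\Lambda^de^{\chi(D^2)}$ members. Include the pairs $(z,OD^2O^{\rm T})$ in $\mathcal E_\Lambda$.

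Now let $\gamma'$ be the motion given by $x_0$ and the eigenvectors of $V$. By maximality, $\gamma'\in\gamma UU^{-1}$ for some chosen $\gamma$. Hence $D^{-1}\gamma^{-1}\gamma'D$ and its inverse are bounded, which is the claim. □

### A.2 Lemma

The following holds for large $n$.

(a) There is $h_0>0$ such that every $\theta\in\Theta_g$ with $h^2(f_\theta)\le h_0$ has at least $g_0$ components with $cI\preceq V_j\preceq CI$.

(b) For each $\delta>0$ there is $h_\delta>0$ such that every $\theta\in\Theta_{g_0}$ with $h^2(f_\theta)\le h_\delta$ lies within $\delta$ of $\theta_0$, up to relabelling.

**Proof.** We argue by contradiction. Take a sequence of counterexamples with $n\to\infty$ and $\|f_\theta-f_0\|_1\to0$, along which the weights converge. Components whose weights tend to zero do not affect the limit.

Each of the other components satisfies $\int_Au\le\int_Af_0+o(1)$, uniformly in $A$. Taking for $A$ a thin slab shows that its least eigenvalue is bounded away from zero. Next take for $A$ the complement of the union of the balls of a large fixed radius about the $\mu_j^0$. This shows that the component gives one of these balls a mass bounded away from zero. So its largest eigenvalue is bounded, and its mean stays at bounded distance from some $\mu^0_j$.

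Pass to a subsequence along which the covariance matrices and these relative means converge. In Case (M), the limits form a mixture equal to $f_0$. In Case (P), the limits attached to $\mu_j^0$ form a mixture equal to $\pi_j^0\varphi_{0,V_j^0}$.

Distinct normal densities are linearly independent [18]. Hence each population is the limit of at least one component, and the corresponding weights add up to $\pi_j^0$. This contradicts the choice of the sequence in both parts. □
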